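# TempCap: Tempered Capacity control for tuning many Tikhonov parameters on the train set

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a Tikhonov operator is set by its regularization parameters. With $p$ parameters, grid search takes time exponential in $p$, and the usual train-set criterion, the marginal likelihood, is not convex. We propose **Tempered Capacity control** (TempCap), which tunes all the parameters from a single label vector in polynomial time. Suppose the signal is Gaussian, with a covariance in a known $p$-dimensional convex family, and the noise has unit variance. We prove that the risk of TempCap exceeds the Bayes risk by at most $O(p\sqrt{1+\log\Lambda})$, where $\Lambda$ bounds the Signal-to-Noise Ratio. No assumption is made on the inputs, on the features or on their conditioning, and the order $p$ cannot be improved. TempCap also reaches the global optimum of the marginal likelihood up to $p$ times logarithmic factors. This is NP-hard for worst-case labels, and for typical labels a local optimum can be worse by order $n$. The guarantees extend to misspecified signals and to prediction at new inputs.

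## 1. Introduction

Regularization parameters decide how much of a train set a model will fit, and they are usually chosen by trial on held-out data. Lounici, Meziani and Riu (2022) proposed to learn them on the train set instead. Their method, AdaCap, replaces the output layer of a network by a ridge solution, the **Tikhonov operator**. It then descends the **MLR loss**, which contrasts the fit to the true labels with the fit to muddled labels. The attraction is that many capacity parameters can move at once. Their theorem, however, covers one ridge parameter, a design whose normalized Gram matrix is a projection, and an intermediate range of Signal-to-Noise Ratios (SNR). It leaves the main question open:

> Can many capacity parameters be tuned on the train set, in polynomial time, as well as an oracle would tune them, whatever the features?

The same question arises in variance component estimation (Rao, 1971; Harville, 1977) and in evidence maximization (MacKay, 1992). The obstacle is computational, since the known criteria are non-convex in the parameters.

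We propose TempCap and answer the question positively for Gaussian signals and arbitrary convex families of kernels. TempCap has two ingredients. The **tangent loss** is a convex version of the contrast between true and muddled labels. The **tempered step** samples from this loss instead of minimizing it. The method works as follows: a) form the tangent loss at the current parameters; b) draw new parameters from its Gibbs distribution; c) lower the temperature and repeat, stopping at a temperature that is still high. It needs no validation set and no good starting point.

Earlier guarantees restrict the family, the data or the running time. One ridge parameter can be tuned at a constant additive cost, even for a deterministic signal (Bellec & Yang, 2020). Selection and exponential weighting handle general families of linear smoothers (Arlot & Bach, 2009; Dalalyan & Salmon, 2012). With $p$ parameters, however, they require an exponential grid or an integral that is not log-concave. Convex multiple kernel learning is efficient, but its fast rates depend on the geometry of the kernels (Koltchinskii & Yuan, 2010). Ignatiadis and Lolas (2020) tune group ridge regression optimally in an asymptotic random design model. For linear covariance models, Anderson (1973) and Zwiernik, Uhler and Richards (2017) obtain guarantees from many independent copies of the label vector, whereas a train set provides one. To our knowledge, no polynomial-time method was known to come within $\mathrm{poly}(p,\log n,\log\Lambda)$ of the Bayes risk for arbitrary kernels.

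Several ideas we use are not new. At zero temperature, our iteration is the convex-concave procedure (Yuille & Rangarajan, 2003), which Wipf and Nagarajan (2007) applied to the marginal likelihood. Combining Stein's identity with a high temperature comes from the analysis of exponential weights (Leung & Barron, 2006). Randomizing each step in order to reuse data is the principle of adaptive data analysis (Dwork et al., 2015). Lemma A.1 is a form of a standard bound in simulated annealing (Kalai & Vempala, 2006). Our contribution is to show that the information the whole trajectory carries about the labels is bounded by the trajectory's own errors. This turns a local method into a global one.

## 2. The tangent loss

**Setting.** Let $\Theta\subset\mathbb R^p$ be compact and convex, with non-empty interior. Let $\theta\mapsto\Sigma_\theta$ be an affine map to symmetric $n\times n$ matrices such that
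$$I\preceq\Sigma_\theta\preceq\Lambda I\qquad\text{for all }\theta\in\Theta. \tag{1}$$
This is our only assumption on the family. Set
$$K_\theta=\Sigma_\theta-I,\qquad H_\theta=I-\Sigma_\theta^{-1},\qquad \ell=1+\log\Lambda .$$
If $K_\theta=A_\theta A_\theta^\top$, where $A_\theta$ is the output of a last hidden layer, then $H_\theta=A_\theta(A_\theta^\top A_\theta+I)^{-1}A_\theta^\top$ is the Tikhonov operator. The ridge parameter is absorbed in $\theta$.

We call the model *well specified* if
$$Y=f+\xi,\qquad f\sim N(0,K_{\theta^*}),\qquad \xi\sim N(0,I), \tag{2}$$
with $f$ and $\xi$ independent and $\theta^*\in\Theta$ unknown. In other words, the teacher has Gaussian output weights. An oracle that knows $\theta^*$ predicts $H_{\theta^*}Y$. Its risk $\operatorname{tr}H_{\theta^*}$ is the Bayes risk, which no estimator can beat.

Two examples are the following.

- **One parameter per block.** Take $K_\theta=\sum_j\theta_jK_j$ and $\Theta=[0,M]^p$. The $K_j$ are arbitrary Gram matrices, for instance those of different layers, sub-networks or groups of features.
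- **A full linear layer shared by several tasks.** Take $K_\Gamma=\operatorname{diag}(X_1\Gamma X_1^\top,\dots,X_m\Gamma X_m^\top)$, where $\Gamma=WW^\top$ satisfies $0\preceq\Gamma\preceq MI_d$. Here $p=d(d+1)/2$, and the designs $X_i$ are arbitrary. This includes covariance estimation from noisy data with any fixed pattern of missing entries.

**Muddled labels.** Up to a constant, twice the negative log marginal likelihood is
$$L(\theta)=Y^\top\Sigma_\theta^{-1}Y+\log\det\Sigma_\theta .$$
Its first term is the ridge training loss $\min_w\|Y-A_\theta w\|^2+\|w\|^2$. In the spirit of the MLR loss, subtract from that term its expected value on artificial labels $Y'$. Instead of permuting $Y$, we let the current model generate them: $Y'\sim N(0,\Sigma_{\theta'})$. The contrast is then
$$Y^\top\Sigma_\theta^{-1}Y-\operatorname{tr}(\Sigma_\theta^{-1}\Sigma_{\theta'}).$$
Replacing the second term by its tangent at $\theta'$ gives, up to a constant, the **tangent loss**
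$$U(\theta\mid\theta')=Y^\top\Sigma_\theta^{-1}Y+\operatorname{tr}(\Sigma_{\theta'}^{-1}\Sigma_\theta). \tag{3}$$
This loss is convex in $\theta$, and it has the same gradient as $L$ at $\theta=\theta'$.

**Why minimization is not enough.** Local minima of $L$ can be bad even for typical labels, and global minimization is intractable for worst-case labels.

**Proposition 2.1.** *There are well-specified models with $p=4$ and $\Lambda=O(n^2)$ in which, with probability tending to one, $L$ has a local minimum $\theta$ with $\|H_\theta Y-f\|^2\ge\operatorname{tr}H_{\theta^*}+n/3$.*

**Proposition 2.2.** *Fix $C>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm, given rational $Y$, $M$ and $K_1,\dots,K_p\succeq0$, always has probability at least $2/3$ of returning $\theta\in[0,M]^p$ with*
$$L(\theta)\le\min L+(p\log(n\Lambda))^C .$$

Both proofs are in Appendix C. By Proposition 2.2, a successful method has to exploit the randomness of the labels.

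## 3. The TempCap method

**The tempered scheme.** Set
$$a=1+\frac1{5\ell},\qquad T=\lceil6\ell\log(2n\Lambda)\rceil,\qquad w_t=a^{t-T},\qquad \beta_t=\frac1{11}\sqrt{\frac{w_t}{\ell}} .$$

1. Start from any fixed $\theta_0\in\Theta$.
2. For $t=1,\dots,T$, draw $\theta_t$ from the density on $\Theta$ proportional to $\exp\big(-\beta_tU(\theta\mid\theta_{t-1})\big)$.
3. Return $\hat\theta=\theta_t$ with probability proportional to $w_t$.

Every density in step 2 is log-concave. For the running time, we count arithmetic operations on real numbers. We assume that $\Theta$ has a membership oracle, contains a known ball of radius $\rho$, and lies in a ball of radius $R$.

**Theoretical investigation of TempCap.** We allow the labels to have a general law. Suppose that $Y$ has a positive $C^1$ density $q$ and that $\mathbb E\|Y\|^2<\infty$. We measure its distance to $N(0,\Sigma_\theta)$ by the relative Fisher information
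$$\mathcal F(\theta)=\mathbb E\big\|\Sigma_\theta^{1/2}\big(\Sigma_\theta^{-1}Y+\nabla\log q(Y)\big)\big\|^2 .$$
Under (2), $\mathcal F(\theta^*)=0$.

**Theorem 3.1.** *Assume (1). For any $\theta^*\in\Theta$, let $\Sigma_*=\Sigma_{\theta^*}$ and*
$$\Delta=175\,p\sqrt\ell+5\mathcal F(\theta^*).$$
*The output of TempCap satisfies*
$$\mathbb E\big\|\Sigma_*^{1/2}\big(\Sigma_{\hat\theta}^{-1}-\Sigma_*^{-1}\big)Y\big\|^2\le\Delta, \tag{4}$$
$$\mathbb E\,\mathrm{KL}\big(N(0,\Sigma_*)\,\|\,N(0,\Sigma_{\hat\theta})\big)\le\ell\Delta, \tag{5}$$
$$\mathbb E\big[L(\hat\theta)-L(\theta^*)\big]\le3\ell\Delta. \tag{6}$$
*These bounds hold for an implementation whose running time is polynomial in $n$, $p$, $\log\Lambda$, $\log(R/\rho)$ and $\log(2+\|Y\|)$.*

The proof is in Appendix A. If the parameters were independent of the labels, the gradient of $L$ would on average point away from $\theta^*$, by exactly the squared error in (4). This can fail once the parameters have been fitted to the same labels. Stein's identity bounds the failure by the Fisher information of the trajectory. That information is at most $4\sum_t\beta_t^2e_t$, where $e_t$ is the error at step $t$. At a high temperature, the failure is therefore a small fraction of the progress.

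**Comments.**

- The parameters need not be identifiable. Kernels may be singular, nearly equal or non-commuting.
- The method uses neither $\theta^*$ nor $\mathcal F$, so the theorem holds for all $\theta^*$ at once.
- If the draws were replaced by minimization, the bad point of Proposition 2.1 would be a fixed point. On the same family, TempCap has expected excess risk $O(\sqrt{\log n})$.

## 4. Generalization

**Prediction on the train inputs.**

**Corollary 4.1.** *In the well-specified model,*
$$\mathbb E\|H_{\hat\theta}Y-f\|^2\le\operatorname{tr}H_{\theta^*}+175\,p\sqrt{1+\log\Lambda}.$$
*More generally, let $f$ have any law with finite second moment, independent of $\xi\sim N(0,I)$. Then*
$$\mathbb E\|H_{\hat\theta}Y-f\|^2\le\mathbb E\big\|\mathbb E[f\mid Y]-f\big\|^2+350\,p\sqrt\ell+12\inf_{\theta\in\Theta}\mathcal F(\theta).$$

The leading constant is one. With bounded kernels $\Lambda=O(n)$, so the excess risk per sample is $O(p\sqrt{\log n}/n)$. TempCap is asymptotically Bayes optimal whenever $p\sqrt\ell$ is small compared with the oracle's capacity $\operatorname{tr}H_{\theta^*}$. Only the factor $\sqrt\ell$ could be improved.

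**Proposition 4.2.** *For all $p,m\ge1$, there is a family with $n=pm$ and $\Lambda=2$ such that every estimator $\hat f$ satisfies*
$$\sup_{\theta^*\in\Theta}\big(\mathbb E\|\hat f-f\|^2-\operatorname{tr}H_{\theta^*}\big)\ge2^{-13}p .$$

**Global optimality of the marginal likelihood.** The hardness in Proposition 2.2 disappears for labels drawn from the model.

**Corollary 4.3.** *In the well-specified model, $\mathbb E[L(\hat\theta)-\min_\Theta L]\le Cp(\ell^{3/2}+\log n)$, with $C$ an absolute constant.*

**Prediction at new inputs.** Let $x_1,\dots,x_n$ be i.i.d. from any law. Given the inputs, let $Y\sim N(0,\Sigma_{\theta^*})$ with
$$\Sigma_\theta=\big(k_\theta(x_i,x_j)\big)_{i,j}+\sigma_\theta^2I .$$
Here the kernel $k_\theta$ and the noise variance $\sigma_\theta^2$ are affine in $\theta$, so the noise level may be unknown. Assume that (1) holds almost surely.

Let $q_{\theta,i}(\cdot\mid x)$ be the predictive density of a label at $x$, under $\theta$, given the first $i-1$ examples. Its squared Hellinger distance to the oracle's prediction at a fresh input $x$ is
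$$h_i(\theta)=1-\mathbb E_x\int\sqrt{q_{\theta,i}(y\mid x)\,q_{\theta^*,i}(y\mid x)}\,dy .$$
For a technical reason we perturb the output slightly. Let $\delta=1/(2n\Lambda)$ and $\tilde\theta=(1-\delta)\hat\theta+\delta u$, where $u$ is uniform on $\Theta$ and independent of everything else.

**Corollary 4.4.** *With $C$ an absolute constant,*
$$\frac1n\sum_{i=1}^n\mathbb E\,h_i(\tilde\theta)\le C\,\frac{p(\ell^{3/2}+\log n)}n .$$

The same examples thus serve both to tune and to predict. The corollaries are proved in Appendix B, and Proposition 4.2 in Appendix C.

## 5. Conclusion

Any convex family of Tikhonov operators can be tuned on the train set in polynomial time, at nearly the smallest possible statistical cost. The method is a convex contrast between true and muddled labels, sampled at a high temperature.

The result has limits. It concerns random signals that are close to Gaussian, and kernels that are affine in the trained parameters, so it does not cover training nonlinear hidden weights. It charges for all $p$ parameters even if few are active. The polynomial running time relies on general log-concave sampling, and we report no experiments. Whether the factor $\sqrt\ell$ is necessary remains open.

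## Appendix A. The TempCap guarantee

### A.1. Proof of Theorem 3.1

We first assume that the draws are exact. Fix $\theta^*$ with $\mathcal F=\mathcal F(\theta^*)<\infty$, and write
$$\Sigma_t=\Sigma_{\theta_t},\qquad g=\Sigma_*^{-1/2}Y,\qquad P_t=\Sigma_*^{1/2}\Sigma_t^{-1}\Sigma_*^{1/2},\qquad \varphi(r)=r-1-\log r .$$
By (1), the eigenvalues of $P_t$ lie in $[1/\Lambda,\Lambda]$. Define the finite quantities
$$e_t=\mathbb E\|(P_t-I)g\|^2,\qquad D_t=\mathbb E\operatorname{tr}\varphi(P_t),\qquad \mathcal I=\mathcal F+4\sum_{t=1}^T\beta_t^2e_t .$$
With $\theta_t$ in place of $\hat\theta$, the left sides of (4) and (5) are $e_t$ and $D_t/2$. Moreover,
$$L(\theta_t)-L(\theta^*)=\operatorname{tr}\varphi(P_t)+\big[g^\top(P_t-I)g-\operatorname{tr}(P_t-I)\big]. \tag{7}$$

We use three lemmas, proved in Sections A.2 to A.4.

**Lemma A.1.** *Let $V$ be $C^1$ on $\Theta$, and let $\theta$ have density proportional to $e^{-V}$ on $\Theta$. Then $\mathbb E\langle\nabla V(\theta),\theta-\theta^*\rangle\le p$ for every $\theta^*\in\Theta$.*

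**Lemma A.2.** *Let $B$ be a bounded symmetric matrix that is a measurable function of $(\theta_1,\dots,\theta_T)$. Then*
$$\big|\mathbb E[g^\top Bg-\operatorname{tr}B]\big|\le\sqrt{\mathbb E\|Bg\|^2\cdot\mathcal I}.$$

**Lemma A.3.** *For $r\ge1/\Lambda$, we have $0\le\varphi(r)\le\ell\min\{(r-1)^2,|r-1|\}$.*

**Step 1: each draw makes progress.** Let $U_t=U(\cdot\mid\theta_{t-1})$. Since $\Sigma_\theta$ is affine in $\theta$,
$$\begin{aligned}
\langle\nabla U_t(\theta_t),\theta_t-\theta^*\rangle
&=-Y^\top\Sigma_t^{-1}(\Sigma_t-\Sigma_*)\Sigma_t^{-1}Y+\operatorname{tr}\big(\Sigma_{t-1}^{-1}(\Sigma_t-\Sigma_*)\big)\\
&=g^\top P_t^2g-g^\top P_tg+\operatorname{tr}(\Sigma_{t-1}^{-1}\Sigma_t)-\operatorname{tr}P_{t-1}.
\end{aligned}$$
Apply $r\ge1+\log r$ to the eigenvalues of $\Sigma_{t-1}^{-1}\Sigma_t$, which are positive. This gives
$$\operatorname{tr}(\Sigma_{t-1}^{-1}\Sigma_t)\ge n+\log\det P_{t-1}-\log\det P_t .$$
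Therefore
$$\begin{aligned}
\langle\nabla U_t(\theta_t),\theta_t-\theta^*\rangle\ge{}&\|(P_t-I)g\|^2+\operatorname{tr}\varphi(P_t)-\operatorname{tr}\varphi(P_{t-1})\\
&+\big[g^\top(P_t-I)g-\operatorname{tr}(P_t-I)\big].
\end{aligned}$$
Take expectations. On the left, use Lemma A.1 with $V=\beta_tU_t$, conditionally on $(Y,\theta_{t-1})$. On the bracket, use Lemma A.2 with $B=P_t-I$. We obtain
$$e_t+D_t-D_{t-1}\le\frac p{\beta_t}+\sqrt{e_t\mathcal I}. \tag{8}$$

**Step 2: the error controls the divergence.** By Lemma A.3 and the spectral theorem,
$$g^\top\varphi(P_t)g\le\ell\|(P_t-I)g\|^2,\qquad \|\varphi(P_t)g\|\le\ell\|(P_t-I)g\| .$$
Lemma A.2 with $B=\varphi(P_t)$ then yields
$$D_t\le\ell\big(e_t+\sqrt{e_t\mathcal I}\big). \tag{9}$$
Add (9), divided by $5\ell$, to (8), and use $\sqrt{e_t\mathcal I}\le e_t/4+\mathcal I$. This gives
$$\frac{e_t}2+aD_t-D_{t-1}\le\frac p{\beta_t}+\frac65\,\mathcal I. \tag{10}$$

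**Step 3: summation.** Let $W=\sum_tw_t$ and $\bar e=W^{-1}\sum_tw_te_t$. Since $\log a\ge1/(6\ell)$, we have $a^T\ge2n\Lambda$. Hence
$$W=(1-a^{-T})(5\ell+1)\in\Big[\frac{5\ell+1}2,\,6\ell\Big],\qquad \sum_t\sqrt{w_t}\le\frac2{1-a^{-1}}\le4W .$$
Also $D_0\le n\Lambda$, so $w_1D_0\le a/2\le0.6$. Finally, the choice of $\beta_t$ gives
$$\mathcal I=\mathcal F+\frac{4W}{121\,\ell}\,\bar e\le\mathcal F+\frac{\bar e}5. \tag{11}$$
Multiply (10) by $w_t$ and sum over $t$. The terms in $D_t$ telescope because $aw_t=w_{t+1}$, and $D_T\ge0$. Dividing by $W\ge3$ and using (11),
$$\frac{\bar e}2\le0.2+44\,p\sqrt\ell+\frac65\Big(\mathcal F+\frac{\bar e}5\Big).$$
Therefore
$$\bar e\le\Delta_0:=170\,p\sqrt\ell+5\mathcal F,\qquad \mathcal I\le\tfrac25\Delta_0 .$$
The first inequality is (4), with $\Delta_0$ in place of $\Delta$.

By Cauchy–Schwarz, $W^{-1}\sum_tw_t\sqrt{e_t\mathcal I}\le\sqrt{\bar e\,\mathcal I}\le\frac23\Delta_0$. Averaging (9) gives $W^{-1}\sum_tw_tD_t\le\frac53\ell\Delta_0$, which proves (5). By (7) and Lemma A.2, the left side of (6) is at most $\frac53\ell\Delta_0+\frac23\Delta_0\le3\ell\Delta_0$.

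**Step 4: implementation.** We use the following standard result on log-concave sampling (Lovász & Vempala, 2006). Let $V$ be a convex function on $\Theta$, given by an evaluation oracle, with $\max V-\min V\le b$. One can sample within total variation distance $\eta$ of the density proportional to $e^{-V}$ on $\Theta$, using a number of operations and oracle calls polynomial in $p$, $\log(R/\rho)$, $\log(2+b)$ and $\log(1/\eta)$.

For $V=\beta_tU_t$, we can take $b=\|Y\|^2+n\Lambda$. Choose $\eta=1/\big(T\Lambda^2(n+\|Y\|^2)\big)$. Given $Y$, the output is then within total variation distance $T\eta$ of the exact output. Given $Y$, each quantity inside the expectations in (4) to (6) ranges over an interval of length at most $\Lambda^2(n+\|Y\|^2)$. Each expectation therefore changes by at most $1$, and $\Delta_0+1\le\Delta$. ∎

### A.2. Proof of Lemma A.1

For $s\in(0,1]$, let
$$Z(s)=\int_{\theta^*+s(\Theta-\theta^*)}e^{-V}=s^p\int_\Theta e^{-V(\theta^*+s(\theta-\theta^*))}\,d\theta .$$
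By convexity of $\Theta$, the domain of the first integral grows with $s$. So $Z$ is nondecreasing, and its left derivative at $1$ satisfies
$$0\le Z'(1)/Z(1)=p-\mathbb E\langle\nabla V(\theta),\theta-\theta^*\rangle . \qquad∎$$

### A.3. Proof of Lemma A.2

Let $q_g$ be the density of $g$, and let $s=-\nabla\log q_g$. A change of variables gives $\mathbb E\|g-s(g)\|^2=\mathcal F$.

Given $g$, the trajectory $\vartheta=(\theta_1,\dots,\theta_T)$ has density
$$\mu(\vartheta\mid g)=\prod_{t=1}^T\frac{\exp\big(-\beta_t\,g^\top P_tg-\beta_t\operatorname{tr}(\Sigma_{t-1}^{-1}\Sigma_t)\big)}{Z_t(g,\theta_{t-1})},$$
where the $Z_t$ are normalizing constants. Since $\Theta$ is compact, we may differentiate $Z_t$ under the integral. This gives $-\nabla_g\log\mu=\zeta$, where
$$\zeta=\sum_{t=1}^T2\beta_t\Big(P_tg-\mathbb E[P_tg\mid g,\theta_1,\dots,\theta_{t-1}]\Big).$$
The summands are martingale differences, and each has mean zero given $g$. They are thus orthogonal to each other and to $g-s(g)$. The conditional variance of $P_tg$ is at most its conditional second moment about the point $g$. Hence
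$$\mathbb E\|g-s(g)-\zeta\|^2\le\mathcal F+4\sum_t\beta_t^2e_t=\mathcal I .$$

For fixed $\vartheta$, consider the $C^1$ vector field $g\mapsto q_g(g)\,\mu(\vartheta\mid g)\,Bg$. Its divergence is
$$q_g\,\mu\,\big(\operatorname{tr}B-\langle Bg,s+\zeta\rangle\big).$$
The field and its divergence are integrable for almost every $\vartheta$, because $g$, $s$ and $\zeta$ are square integrable. The divergence therefore integrates to zero. Integrating over $\vartheta$ gives $\mathbb E\operatorname{tr}B=\mathbb E\langle Bg,s+\zeta\rangle$, that is,
$$\mathbb E[g^\top Bg-\operatorname{tr}B]=\mathbb E\langle Bg,\;g-s-\zeta\rangle .$$
Cauchy–Schwarz concludes the proof. ∎

### A.4. Proof of Lemma A.3

For $r\ge1$, we have $\varphi(r)\le\min\{(r-1)^2/2,\,r-1\}$. For $r<1$,
$$\frac{\varphi(r)}{(1-r)^2}=\sum_{k\ge0}\frac{(1-r)^k}{k+2}\le\frac{-\log r}{1-r}\le1+\log\frac1r\le\ell,$$
where we used $-r\log r\le1-r$. In this range, $(1-r)^2\le|1-r|$. ∎

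## Appendix B. Generalization

### B.1. Proof of Corollary 4.1

Tweedie's formula gives $\mathbb E[f\mid Y]=Y+\nabla\log q(Y)$. Given $Y$, the output $\hat\theta$ is independent of $f$. Therefore
$$\mathbb E\|H_{\hat\theta}Y-f\|^2=\mathbb E\big\|\mathbb E[f\mid Y]-f\big\|^2+\mathbb E\big\|\Sigma_{\hat\theta}^{-1}Y+\nabla\log q(Y)\big\|^2 .$$
Under (2), the first term is $\operatorname{tr}H_{\theta^*}$ and $\nabla\log q(Y)=-\Sigma_*^{-1}Y$. Since $\Sigma_*\succeq I$, (4) bounds the second term by $\Delta$.

In general, add and subtract $\Sigma_*^{-1}Y$ for an arbitrary $\theta^*\in\Theta$. The second term is then at most $2\Delta+2\mathcal F(\theta^*)$. ∎

### B.2. Proof of Corollaries 4.3 and 4.4

We use a standard change-of-measure argument (Zhang, 2006). For any data-dependent $\theta\in\Theta$, let $\theta^\delta=(1-\delta)\theta+\delta u$, with $\delta$ and $u$ as in Section 4. By (1),
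$$(1-\delta)\Sigma_\theta\preceq\Sigma_{\theta^\delta}\preceq(1+\delta\Lambda)\Sigma_\theta .$$
So $L(\theta^\delta)\le L(\theta)+2\delta\|Y\|^2+n\delta\Lambda$. Since $\mathbb E\|Y\|^2\le n\Lambda$,
$$\mathbb EL(\theta^\delta)\le\mathbb EL(\theta)+\tfrac32. \tag{12}$$
Let $G$ be a data-dependent function on $\Theta$ with $\mathbb Ee^{G(\theta')}\le1$ for each fixed $\theta'$. Given the data and $\theta$, the point $\theta^\delta$ is uniform on a subset of $\Theta$ of relative volume $\delta^p$. Thus $\mathbb Ee^{G(\theta^\delta)}\le\delta^{-p}$, and Jensen's inequality gives
$$\mathbb EG(\theta^\delta)\le p\log(2n\Lambda). \tag{13}$$

For Corollary 4.3, take $G=(L(\theta^*)-L)/2$, the log-likelihood ratio, and let $\theta$ be a minimizer of $L$. By (12) and (13),
$$\mathbb E[L(\theta^*)-\min L]\le2p\log(2n\Lambda)+\tfrac32 .$$
Adding (6) gives the claim.

For Corollary 4.4, take
$$G(\theta)=\sum_{i=1}^nh_i(\theta)-\frac{L(\theta)-L(\theta^*)}4,\qquad\text{so that}\qquad e^{G(\theta)}=\prod_{i=1}^ne^{h_i(\theta)}\sqrt{\frac{q_{\theta,i}(Y_i\mid x_i)}{q_{\theta^*,i}(Y_i\mid x_i)}} .$$
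Given the first $i-1$ examples, the $i$-th factor has mean $e^{h_i}(1-h_i)\le1$. Hence $\mathbb Ee^{G(\theta)}\le1$. Apply (12) and (13) to $\hat\theta$, and apply (6) conditionally on the inputs. We get
$$\sum_i\mathbb Eh_i(\tilde\theta)\le\tfrac14\big(3\ell\Delta+\tfrac32\big)+p\log(2n\Lambda). \qquad∎$$

## Appendix C. Limits

### C.1. Proof of Proposition 2.1

Let $n=m+2$. The parameters are $s\in[0,1]$ and a symmetric $2\times2$ matrix $\Gamma$ with $0\preceq\Gamma\preceq m^2I_2$. Set
$$\Sigma_{\Gamma,s}=\operatorname{diag}\big((1+2ms)I_2+\Gamma,\ (1+s)I_m\big).$$
The true parameters are $\Gamma=0$ and $s=1$, so the Bayes risk is at most $m/2+2$.

Write $Y=(u,v)\in\mathbb R^2\times\mathbb R^m$. With probability tending to one, $2\le\|u\|^2\le m^2$ and $\|v\|^2<3m$. Let $b$ be the top eigenvalue of the first block. That block contributes to $L$ at least
$$\frac{\|u\|^2}b+\log b+\log(1+2ms)\ge1+\log\|u\|^2+\log(1+2ms).$$
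Hence $L(\Gamma,s)\ge1+\log\|u\|^2+\psi(s)$, where
$$\psi(s)=\log(1+2ms)+\frac{\|v\|^2}{1+s}+m\log(1+s).$$
Equality holds at $s=0$ and $\Gamma=(1-\|u\|^{-2})uu^\top$. Since $\psi'(0)=3m-\|v\|^2>0$, this point is a local minimum. It predicts zero on the last $m$ coordinates, so its loss is at least $(1-o(1))m$ with probability tending to one. ∎

### C.2. Proof of Proposition 2.2

Following Natarajan (1995), we reduce from Exact Cover by 3-Sets. Let $z_1,\dots,z_p\in\{0,1\}^{3k}$ be the indicator vectors of the triples. An exact cover exists if and only if the all-ones vector $\mathbf 1$ lies in the span of $k$ of them. Put
$$K_j=z_jz_j^\top,\qquad M=4^{(10kp)^3},\qquad Y=\sqrt M\,\mathbf 1,\qquad \Lambda=1+3pM .$$

If a cover exists, set $\theta_j=M$ on the cover and $\theta_j=0$ elsewhere. Then $L(\theta)\le k\log M+3k$.

Suppose that no cover exists. For any $\theta$, let $\tau=M^{1-1/(3k+3)}$ and let $E$ be the span of the $z_j$ with $\theta_j\ge\tau$. There are two cases.

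- **$\dim E\ge k+1$.** Gram determinants of independent integer vectors are at least one. So $\det\Sigma_\theta\ge\tau^{k+1}=M^{k+2/3}$.
- **$\dim E\le k$.** The component $v$ of $\mathbf 1$ orthogonal to $E$ is nonzero. Its squared norm is a ratio of Gram determinants, so Hadamard's inequality gives $\|v\|^2\ge3^{-k}$. Then
$$Y^\top\Sigma_\theta^{-1}Y\ge\frac{(Y^\top v)^2}{v^\top\Sigma_\theta v}\ge\frac{M\,3^{-k}}{4p\tau}\ge(k+1)\log M .$$

Both terms of $L$ are nonnegative, so $L(\theta)\ge(k+2/3)\log M$ in either case. This exceeds $k\log M+3k$ by at least one.

Now repeat the instance $m$ times, block-diagonally. This multiplies $L$ and the gap by $m$, and leaves $p$ and $\Lambda$ unchanged. Some $m$ polynomial in $k$ and $p$ satisfies $m>2+(p\log(3km\Lambda))^C$. Evaluating $L$ at the algorithm's output then decides whether a cover exists. ∎

### C.3. Proof of Proposition 4.2

Take $\Sigma_\theta=\operatorname{diag}(\theta_1I_m,\dots,\theta_pI_m)$ and $\Theta=[1,2]^p$. The excess risk of $\hat f$ is $\mathbb E\|\hat f-H_{\theta^*}Y\|^2$, where we may take $\hat f$ to be a function of $Y$.

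Draw the values $1/\theta_j^*$ independently and uniformly from $\{1,1-\epsilon\}$, with $\epsilon=1/(8\sqrt m)$. Let $q_0$ and $q_1$ be the two resulting densities of a block. By the posterior variance formula, each block contributes to the average excess risk at least
$$\epsilon^2\int\|y\|^2\frac{q_0q_1}{2(q_0+q_1)}\,dy\ \ge\ \frac{\epsilon^2}4\int\|y\|^2\min(q_0,q_1)\,dy .$$
We have $\mathrm{KL}(q_0\|q_1)=\frac m2\varphi(1-\epsilon)\le1/128$. By Pinsker's inequality, the total variation distance is at most $1/16$. The Paley–Zygmund inequality gives $q_0(\|y\|^2\ge m/4)\ge3/16$. The last integral is therefore at least $m/32$, and each block contributes at least $2^{-13}$. ∎
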